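\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Wt}{\widetilde{W}}
\newcommand{\dWt}{\dot{\widetilde{W}}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\re}{\operatorname{Re}}
\title{\bf Optimal Noise Shaping in a Linear Quadratic Partially Observed Stackelberg Game with Cheap Follower Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad In the partially observed Stackelberg game of Zheng and Shi, the leader sees only the Brownian motion $W$ that corrupts the follower's observation. We ask how far she can sharpen his filter by feeding $W$ into the state. We take the scalar game with constant coefficients, quadratic running costs and no inclusion between the filtrations. The follower's control is free, or else it is sufficiently cheap and the state is stable. The answer depends on the transfer function from $W$ to his observation. If it is minimum phase, we construct a linear time-invariant strategy that is optimal among all adapted strategies, up to an additive constant independent of the horizon. The strategy is obtained by spectral factorization of the root of a quadratic equation, and its transfer function is not rational. In the non-minimum phase case, let the noise hidden from the leader have small intensity $\sigma$. Then affine strategies cost at least a constant times $1/\log(1/\sigma)$ per unit time, whereas a quantizer costs $O(\sigma^{2/3})$ when the follower's control is free. In both cases, the least long-run filtering error under a large power budget $\cE$ is asymptotic to $C_*\sigma^2\cE^{-1/3}$, where $C_*\approx0.745$ is given by elliptic integrals.

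\section{Introduction}

In a Stackelberg game, the leader announces a strategy and the follower plays a best response. Yong \cite{Yong02} treated the {\it linear-quadratic} (LQ for short) stochastic differential game with complete information, and Shi et al. \cite{SWX16} treated asymmetric information. Zheng and Shi \cite{ZS} gave each player an observation equation. Their follower observes the state through an additive noise $W$, and their leader's observation carries exactly the information in $W$. They assume that her filtration is contained in his, as do Li et al. \cite{LHSZ} in an extension to several followers. The follower's mean square error then solves a Riccati equation which the leader cannot influence.

The inclusion in \cite{ZS} fails when the observed state contains a second noise $\bar W$ (Remark 2.2), and the error then depends on the leader's strategy. Her position is unusual. She knows nothing about $\bar W$, without which the follower would make no error at all. But by adding a functional of $W$ to the state, she changes the law of the noise through which he sees $\bar W$. {\it How much can she help him in this way, and which strategy does it best?} We have not found this question in the literature.

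The information structure is nonclassical, so linear strategies need not be optimal, as Witsenhausen \cite{Wit68} showed. Mitter and Sahai \cite{MS99} proved that quantizers can win by an unbounded factor. Exact optimality results were obtained for two-stage problems by Bansal and Ba\c{s}ar \cite{BB87}, and recently by Lu and Li \cite{LL26}, who determined when Witsenhausen's problem has a linear solution. For longer horizons, Whittle and Rudge \cite{WR74} found that the best linear rule of a team can be irrational, and Zhu and Ba\c{s}ar \cite{ZB26} optimized over linear signalling in a multistage problem. Park and Sahai \cite{PS13} solved a scalar infinite-horizon team problem within a constant factor, using linear strategies for slow dynamics and quantizers for fast dynamics. Babichenko \cite{Bab26} characterized linear Nash equilibria of continuous-time games with endogenous signals. There a deviation leaves the opponent's filter fixed, whereas a Stackelberg follower recomputes it. Finally, Chia et al. \cite{CSW12} studied estimation with a helper who knows the interference, for memoryless sources.

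Our results concern the scalar game with constant coefficients and quadratic running costs. In the notation of \cite{ZS}, put $k=f_1c-A$ and $\sigma=|f_1\bar c|>0$. The transfer function from $W$ to the follower's observation is $(s+k)/(s-A)$, and we call $k\geq0$ the {\it minimum phase} case. Let $R$ be the follower's control weight. Whenever $R>0$ we assume $A<0$.

(1) Let $k\geq0$, and let $R$ be zero or sufficiently small in terms of the other coefficients. We construct a linear strategy whose cost is within a constant of the infimum over {\it all} adapted strategies, uniformly in the horizon (Theorems 3.1 and 3.2). The noise level and the leader's positive control weight are arbitrary. The transfer function is irrational, so no finite-dimensional linear time-invariant controller attains the long-run value.

(2) The threshold $k=0$ is sharp (Theorem 3.3). For $k<0$ and small $\sigma$, all affine strategies, including time-varying ones, have long-run cost at least of order $1/\log(1/\sigma)$. A quantizer costs $O(\sigma^{2/3}+\sqrt R)$.

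(3) For every $k$ and $\sigma$, the least long-run filtering error under a power budget $\cE\to\infty$ is asymptotic to $C_*\sigma^2\cE^{-1/3}$ in normalized units (Theorem 4.1).

(4) As in \cite{LL26}, we freeze the linear estimator and use relative entropy to bound what the nonlinear estimator gains. Causality is the new difficulty. We write a deviation of the leader as an adapted shift of {\it both} noises, which reduces the bound to approximating a known spectrum by a causal filter. A Bode-type integral shows that a first-order filter suffices whenever $k\geq0$.

Section 2 sets up the game. Section 3 treats the follower and then the leader. Section 4 computes the large power limit, Section 5 applies the results to advertising, and Section 6 lists what remains open.

\section{Problem Formulation}

Let $W,\bar W$ be independent standard Brownian motions. The follower chooses $v_1$ and the leader chooses $v$. The state, the follower's observation and the costs are
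\begin{equation}\label{model}
\left\{
\begin{aligned}
dx&=(Ax+v_1+v)dt+c\,dW+\sigma\,d\bar W,\qquad x(0)=0,\\
dY_1&=x\,dt+dW,\qquad Y_1(0)=0,\\
J_1&=\E\int_0^T(x^2+Rv_1^2)dt,\qquad J_2=\E\int_0^T(x^2+\rho v^2)dt.
\end{aligned}
\right.
\end{equation}
We put $k=c-A$. Two assumptions are in force throughout.

{\bf (A1)} The coefficients are real constants, with $\sigma>0$, $\rho>0$ and $R\geq0$.

{\bf (A2)} If $R>0$, then $A<0$.

\begin{Remark}\rm
This is the game of \cite{ZS} with constant coefficients, zero initial state, and no affine terms or terminal costs, when $f_1B_1B_2\bar c\neq0$ and $L,\bar L,\bar R>0$. Multiply the state there by $f_1$ and the controls by $f_1B_i$. Our $c,\sigma,R,\rho$ are then $f_1c$, $|f_1\bar c|$, $R/(LB_1^2)$ and $\bar R/(\bar LB_2^2)$.
\end{Remark}

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega\times[0,T])$, and $\|\cdot\|_t$ for the norm over $[0,t]$. A {\it strategy} of the leader is any square integrable, $\cF^W_t$-progressive process $v$. The follower knows the strategy but does not see its realization. Removing the known effect of his own control leaves
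\begin{equation}\label{xi}
d\xi=(A\xi+v)dt+c\,dW+\sigma\,d\bar W,\qquad dY=\xi\,dt+dW,\qquad \xi(0)=Y(0)=0.
\end{equation}
His admissible controls form the space $\mathcal Y$ of square integrable, $\cF^Y_t$-progressive processes. Those with a positive delay are functionals of $Y_1$ and are dense in $\mathcal Y$. We write $\hat\phi(t)=\E[\phi(t)|\cF_t^Y]$. The innovation $\Wt=Y-\int\hat\xi\,dt$ is an $\cF^Y_t$-Brownian motion \cite[Theorem 7.12]{LS77}.

\begin{Remark}\rm
Lemma 3.1 of \cite{ZS} assumes that $\cF^W_t\subseteq\cF^Y_t$ for $v=0$. This would make $\xi=\frac{d}{dt}(Y-W)$ observable. But the Kalman--Bucy error variance has derivative $\sigma^2>0$ at $t=0$. So the inclusion fails under (A1), and we do not use it.
\end{Remark}

For $R>0$, let $J_T(v)$ be the value of $J_2$ when the follower plays his best response to $v$. For $R=0$, let it be the limit as $R\downarrow0$. Both are well defined by Lemma 3.1 below.

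\begin{definition}
A strategy $\bar v$ on $[0,\infty)$ is long-run optimal if $J_T(\bar v)-\inf_vJ_T(v)=o(T)$.
\end{definition}

We shall work with transfer functions. Let $\cK$ be the set of Laplace transforms $F(s)$ of real measurable kernels $f$ on $[0,\infty)$ with $|f(t)|\leq Ce^{-\epsilon t}$ for some $C,\epsilon>0$. It is an algebra, closed under $F\mapsto e^F-1$. Elements of $\R+\cK$ act on processes by causal convolution, and $F\dot W(t)=\int_0^tf(t-r)dW(r)$ for $F\in\cK$. Identities between white noises are meant after integration in time. Moduli are taken at $s=i\omega$, and
\[
F^\dagger(s)=F(-s),\qquad \cI[\ell]=\frac1{2\pi}\int_\R\ell(\omega)d\omega,\qquad \|F\|_2^2=\cI[|F|^2].
\]
The operation $[\,\cdot\,]_+$ restricts a two-sided kernel to positive times. Constants, including those in $O(\cdot)$, never depend on $T$ or $v$.

Let $B$ be a Brownian motion in a filtration to which $\phi$ is adapted. Then
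\begin{equation}\label{adj}
\langle F_1\dot B,F_2\phi\rangle=\langle[F_1F_2^\dagger]_+\dot B,\phi\rangle+O(\|\phi\|),\qquad F_1\in\cK,\quad F_2\in\R+\cK.
\end{equation}
Indeed, for $F_2\in\cK$ the left side is the inner product of $\phi$ with $\int_0^t\int_t^Tf_2(t'-t)f_1(t'-r)dt'\,dB(r)$. Replacing $T$ by $\infty$ changes this variable by $O(e^{-\epsilon(T-t)})$ in $L^2(\Omega)$.

\section{Main Result}

\subsection{Optimization for The Follower}

\subsubsection{The Best Response}

Let $\cG$ be the operator $(s-A)^{-1}$ on $\mathcal Y$, and let $\cG^*$ be its adjoint in $\mathcal Y$. Put $\cS=(I+R^{-1}\cG\cG^*)^{-1}$ if $R>0$, and $\cS=0$ if $R=0$.

\begin{lemma}
For $R>0$, the unique best response to $v$ is $v_1=-R^{-1}\cG^*\cS\hat\xi$. For $R\geq0$,
\begin{equation}\label{JT}
J_T(v)=\|\xi-\hat\xi\|^2+\|\cS\hat\xi\|^2+\rho\|v\|^2.
\end{equation}
\end{lemma}
\begin{proof}
We have $J_1=\|\xi-\hat\xi\|^2+\|\hat\xi+\cG v_1\|^2+R\|v_1\|^2$. At its unique minimizer, $Rv_1=-\cG^*(\hat\xi+\cG v_1)$, so $\hat\xi+\cG v_1=\cS\hat\xi$. Since $\cG$ has dense range, $\cS\to0$ strongly as $R\downarrow0$.
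\end{proof}

For $R>0$, define
\[
\mu=\sqrt{A^2+1/R},\qquad h(s)=\frac1{R(\mu^2-s^2)},\qquad SK=K-h\,(K-K(\mu)).
\]
The map $S$ preserves $\cK$, because $(K-K(\mu))/(\mu-s)=[K/(\mu-s)]_+$.

\begin{lemma}
Let $R>0$, $K\in\cK$ and $F=1+K$.

{\rm(i)} The norm $\|\cS(K\dWt)\|$ does not depend on $v$, and $\|\cS(K\dWt)-(SK)\dWt\|=O(1)$.

{\rm(ii)} Put $\Gamma=[F^\dagger S^2K]_+$ and
\begin{equation}\label{mn}
n=F(\mu),\qquad m=F(\mu)+\frac{F'(\mu)}{2R\mu}.
\end{equation}
Then $1+\Gamma+\Gamma^\dagger=(1-h)^2|F|^2+2mnh-n^2h^2$ on the imaginary axis.
\end{lemma}
\begin{proof}
(i) Both $\cG$ and $\cG^*$ preserve the Wiener integrals of $\Wt$ with deterministic kernels, and their action on the kernels does not involve $v$. This gives the first claim. Let $a=-A$. Since $h(a)=1$, we have $(SK)(a)=K(\mu)$, and hence
\[
SK+\frac1{R(s+a)}\Big[\frac{SK}{a-s}\Big]_+=SK+\frac{(1-h)(K-K(\mu))}{R(a^2-s^2)}=K.
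\]
By \eqref{adj}, $(I+R^{-1}\cG\cG^*)(SK)\dWt$ differs from $K\dWt$ by $O(1)$ in norm. Now use $\|\cS\|\leq1$.

(ii) Call the right side $w$. We have $m=1+(SK)(\mu)$ and $1+S^2K=(1-h)^2F+(m+n)h-nh^2$. Therefore
\[
\big(F^\dagger S^2K-(w-1)\big)^\dagger=-K+mh\,(K-K(\mu))+nh\,\big(SK-(SK)(\mu)\big)\in\cK.
\]
So $\Gamma=[w-1]_+$, and the claim follows because $w$ is even.
\end{proof}

\subsubsection{Filtering Equations}

We compare an arbitrary strategy with a linear one. A {\it reference pair} $(G,\Phi)$ consists of functions such that, for some $z\in\R$,
\[
G=\frac{s+z}{H},\qquad H^{\pm1},\ \Big(\frac{\Phi}{s+1}\Big)^{\pm1}\in1+\cK,\qquad U:=G-s-k\in\cK,\qquad |\Phi|^2=|G|^2+\sigma^2.
\]
Put $\bar v=U\dot W$ and $F=1+K=\Phi/(s-A)$. The kernel of $K$ is locally bounded, and $K\in\cK$ if $A<0$. For any strategy $v$, define
\[
u=v-\bar v,\qquad d=\Phi^{-1}u,\qquad e=\Big(\frac G\Phi-1\Big)\dot W+\frac\sigma\Phi\dot{\bar W},\qquad b=\hat e+\hat d,
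\]
and let $N^0=W+\int e\,dt$ and $N=N^0+\int d\,dt$. By \eqref{xi},
\[
\dot Y=(s-A)^{-1}\big(G\dot W+\sigma\dot{\bar W}+u\big)=F\dot N.
\]
Thus $N$ and $Y$ generate the same filtration, and $\xi=K\dot N+e+d$. It follows that
\begin{equation}\label{filter}
dN=d\Wt+b\,dt,\qquad \hat\xi=K\dWt+Fb,\qquad \|\xi-\hat\xi\|^2=\|e+d\|^2-\|b\|^2.
\end{equation}
So $\|b\|^2$ is what the follower gains by using the true filter in place of the linear estimate $K\dot N$.

To bound this gain we use F\"ollmer's entropy formula; see \cite{Leh13} and \cite[Chapter 7]{LS77}. Let $B$ be a Brownian motion, and let $\alpha$ be adapted and square integrable. The relative entropy of the law of $B+\int\alpha\,dt$ on $[0,t]$ with respect to Wiener measure is at most $\frac12\|\alpha\|_t^2$. Equality holds if $\alpha$ is adapted to the filtration of $B+\int\alpha\,dt$.

\begin{lemma}
Suppose that $\theta_1,\theta_2\in\R+\cK$ and $\rho_1\geq0$ satisfy
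\begin{equation}\label{cert}
G\theta_1+\sigma\theta_2=1,\qquad |\theta_1|^2+|\theta_2|^2\leq|\Phi|^{-2}+\rho_1.
\end{equation}
Then for every $\rho_2>\rho_1$ there is a constant $C$ such that $\|b\|^2\leq\|d\|^2+\rho_2\|u\|^2+C$.
\end{lemma}
\begin{proof}
Extend $\mathbf W=(W,\bar W)$ to a two-sided Brownian motion. Let $e+e^-$ be the stationary version of $e$, whose integrals start at $-\infty$. Then $\E\int_0^\infty(e^-)^2dt<\infty$. The linear functional
\[
\mathcal N(\mathbf W)=W+\int_0^\cdot(e+e^-)dt
\]
is a standard Brownian motion, because $|G/\Phi|^2+|\sigma/\Phi|^2=1$. The functions
\[
\chi_1=\frac{\Phi H}{s+1},\qquad \chi_2=\frac{(1-z)\Phi}{\sigma(s+1)}
\]
lie in $\R+\cK$ and satisfy $G\chi_1+\sigma\chi_2=\Phi$. Define the adapted shift $\alpha_i=\theta_iu-\chi_ie^-$ on $[0,T]$, and set $\alpha=0$ at negative times. Since $\Phi^{-1}(G\alpha_1+\sigma\alpha_2)=d-e^-$, we have
\[
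N=\mathcal N\Big(\mathbf W+\int\alpha\,dt\Big)\quad\text{on }[0,T].
\]
By \eqref{filter}, the law of $N$ on $[0,t]$ has relative entropy $\frac12\|b\|_t^2$. Apply the entropy bound to $\mathbf W+\int\alpha\,dt$, conditionally on the noise at negative times. A measurable map cannot increase relative entropy, so
\begin{equation}\label{ent}
\|b\|_t\leq\|\alpha\|_t,\qquad 0\leq t\leq T.
\end{equation}

Apply Plancherel's theorem and \eqref{cert} to $u1_{[0,t]}$. This gives
\[
\|\theta_1u\|_t^2+\|\theta_2u\|_t^2\leq\|d\|_t^2+r(t)+\rho_1\|u\|^2,\qquad r(t)=\E\int_t^\infty\big(\Phi^{-1}(u1_{[0,t]})\big)^2dt'.
\]
As $\Phi^{-1}\in\cK$, we have $r(t)\leq C_0\E\int_0^te^{-\epsilon_0(t-t')}u^2dt'$, so $\int_0^Tr\,dt\leq C_1\|u\|^2$. Given $L>0$, choose $t\in[(T-L)_+,T]$ with $r(t)\leq C_1\|u\|^2/L$, taking $t=0$ if $T\leq L$. Use \eqref{ent} on $[0,t]$, and $\E b^2\leq\E(e+d)^2$ on $[t,T]$. Since $\E e^2$ is bounded, for every $\epsilon>0$ we get
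\[
\|b\|^2\leq(1+\epsilon)\big(\|d\|^2+(\rho_1+C_1/L)\|u\|^2\big)+C_{\epsilon,L}.
\]
Finally, $\|d\|\leq\|u\|/\sigma$. Take $\epsilon$ small and $L$ large.
\end{proof}

\subsection{Optimization for The Leader}

\subsubsection{A Sufficient Condition}

We need spectral factorization in the following form. Let $\ell(\omega)$ be real, even and analytic on $\R\cup\{\infty\}$, with $\ell(\infty)=0$. Put
\[
\Out[\ell](s)=\exp\Big(\frac1{2\pi}\int_\R\frac{s\,\ell(\omega)}{s^2+\omega^2}d\omega\Big),\qquad\re s>0.
\]
Then
\begin{equation}\label{out}
|\Out[\ell]|^2=e^\ell,\qquad\Out[\ell]\in1+\cK,\qquad s(\Out[\ell]-1)\in\cI[\ell]+\cK.
\end{equation}
To see this, subtract a multiple of $(1+\omega^2)^{-1}$ from $\ell$, leaving a function that is analytic and $O(|\omega|^{-4})$ in a strip. The inverse Fourier transform of $\ell$ is therefore $C^1$ on $[0,\infty)$, starts at $\cI[\ell]$, and decays exponentially together with its derivative. The exponent above is its Laplace transform, and \eqref{out} follows.

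The candidate is built from the nonnegative root $g(\omega)$ of
\begin{equation}\label{quad}
\rho g+\frac{wg}{g+\sigma^2}=\rho(\omega^2+z^2),\qquad
w=\begin{cases}1,&R=0,\\[1mm]
(1-h)^2\dfrac{g+\sigma^2}{\omega^2+A^2}+2mnh-n^2h^2,&R>0.\end{cases}
\end{equation}
Here $h=h(i\omega)$, and $z,m,n$ are real parameters, with $z>0$ if $R>0$. This is a quadratic equation for $g$, with rational coefficients and positive discriminant on $\R$. Its nonnegative root is unique, and $g-\omega^2$ is analytic on $\R\cup\{\infty\}$. Suppose that $w_-:=\inf w>0$, and put $w_+=\sup w$. Define
\begin{equation}\label{cand}
X=g+\sigma^2,\quad H=\Out\Big[\log\Big(1+\frac w{\rho X}\Big)\Big],\quad G=\frac{s+z}H,\quad\Phi=(s+1)\Out\Big[\log\frac X{1+\omega^2}\Big].
\end{equation}
Then $|G|^2=g$ and $|\Phi|^2=X$. By \eqref{out}, $(G,\Phi)$ is a reference pair provided that
\begin{equation}\label{bode}
\kappa:=z-\cI\Big[\log\Big(1+\frac w{\rho X}\Big)\Big]=k.
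\end{equation}
We call the parameters {\it consistent} if \eqref{bode} holds and, when $R>0$, \eqref{mn} holds with $F=\Phi/(s-A)$.

\begin{theorem}
Suppose that the parameters are consistent and that \eqref{cert} holds with
\begin{equation}\label{slack}
w_+\rho_1+(w_+-w_-)/\sigma^2<\rho.
\end{equation}
Let $\bar v=U\dot W$, where $U=G-s-k$. There are $\epsilon,C>0$ such that, for all $T$ and all strategies $v$,
\begin{equation}\label{main}
J_T(v)\geq J_T(\bar v)+\epsilon\|v-\bar v\|^2-C.
\end{equation}
Under $\bar v$ the long-run filtering error is $P=\cI[\log(X/\omega^2)]-k$, and
\begin{equation}\label{value}
\lim_{T\to\infty}\frac1T\inf_vJ_T(v)=P+\rho\|U\|_2^2+\|SK\|_2^2,
\end{equation}
where the last term is absent if $R=0$.
\end{theorem}
\begin{proof}
Take $\Gamma$ from Lemma 3.2 if $R>0$. If $R=0$, put $\Gamma=0$ and omit all terms containing $\cS$. In both cases $w=1+\Gamma+\Gamma^\dagger$. Hence the form $Q(\phi)=\|\phi\|^2+2\langle\Gamma\phi,\phi\rangle$ lies between $w_-\|\phi\|^2$ and $w_+\|\phi\|^2$. Write $\simeq$ for equality up to $O(1+\|u\|)$. By Lemma 3.3, $\|b\|=O(1+\|u\|)$.

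By \eqref{filter}, Lemma 3.2(i) applied twice, and \eqref{adj},
\[
\|\cS\hat\xi\|^2\simeq\|\cS(K\dWt)\|^2+2\langle\Gamma\dWt,b\rangle+\|\cS Fb\|^2.
\]
Since $\Gamma\dot N\in\mathcal Y$,
\[
\langle\Gamma\dWt,b\rangle=\langle\Gamma\dot N,b\rangle-\langle\Gamma b,b\rangle=\langle\Gamma\dot N^0+\Gamma d,e+d\rangle-\langle\Gamma b,b\rangle.
\]
Substituting in \eqref{JT} and using \eqref{filter}, we obtain
\begin{equation}\label{expand}
J_T(v)\simeq j_T+2\Lambda+\rho\|u\|^2+Q(d)-Q(b)+\|\cS Fb\|^2,
\end{equation}
where
\begin{align*}
j_T&=\|e\|^2+\rho\|\bar v\|^2+\|\cS(K\dWt)\|^2+2\langle\Gamma\dot N^0,e\rangle,\\
\Lambda&=\langle e,(1+\Gamma)d\rangle+\langle\Gamma\dot N^0,d\rangle+\rho\langle\bar v,u\rangle.
\end{align*}
The number $j_T$ does not depend on $v$.

The process $u$ is independent of $\bar W$. So \eqref{adj} gives $\Lambda\simeq\langle[Z]_+\dot W,u\rangle$, with
\[
Z=\frac{(1+\Gamma^\dagger)(G/\Phi-1)+\Gamma G/\Phi}{\Phi^\dagger}+\rho U=\Big(\rho+\frac wX\Big)G-\rho(s+k)-\frac{1+\Gamma^\dagger}{\Phi^\dagger}.
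\]
By \eqref{cand}, $(\rho+w/X)G=\rho(s+z)H^\dagger$. Thus
\[
Z^\dagger=\rho\big(zH-s(H-1)-k\big)-(1+\Gamma)/\Phi,
\]
which belongs to $\cK$ by \eqref{out} and \eqref{bode}. Hence $[Z]_+=0$ and $\Lambda\simeq0$.

Taking $u=0$ in \eqref{expand} gives $J_T(\bar v)=j_T+O(1)$. For general $u$, Lemma 3.3 and $\|d\|\leq\|u\|/\sigma$ give
\[
J_T(v)-J_T(\bar v)\geq\big(\rho-w_+\rho_2-(w_+-w_-)/\sigma^2\big)\|u\|^2-C(1+\|u\|).
\]
With $\rho_2$ close to $\rho_1$, this proves \eqref{main}.

It remains to compute $\lim j_T/T$. First, $T^{-1}\langle\Gamma\dot N^0,e\rangle\to\cI[\Gamma(1-G/\Phi)]$, which vanishes because both factors are in $\cK$. Next, $T^{-1}\|e\|^2\to\cI[2\re(1-G/\Phi)]$. By Fourier inversion this equals $\lim_{s\to+\infty}s(1-G/\Phi)$. By \eqref{out}, $\Phi\in s+\cI[\log(X/\omega^2)]+\cK$, so that limit is $P$. Since $\|b\|=O(1)$ under $\bar v$, $P$ is the long-run filtering error. Lemma 3.2(i) gives the last term of \eqref{value}.
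\end{proof}

\subsubsection{The Minimum Phase Case}

We first take $R=0$ and introduce the scaled variables
\[
\delta=\sigma\sqrt\rho,\qquad\omega_0=(\sigma^2/\rho)^{1/4},\qquad\zeta=\omega/\omega_0,\qquad\nu=(1-\rho z^2-\delta^2)/\delta,\qquad D=\zeta^2-\nu.
\]
Equation \eqref{quad} becomes
\begin{equation}\label{y}
X=\omega_0^2y,\qquad g=\omega_0^2(y-\delta),\qquad y-\frac1y=D,\qquad y=\frac D2+\sqrt{1+\frac{D^2}4}.
\end{equation}
The function $\kappa(z)$ in \eqref{bode} is continuous. Since $X\geq\max(\sigma^2,\omega^2-1/\rho)$, the difference $z-\kappa(z)$ is positive and bounded. So \eqref{bode} always has a root. For $z\geq0$ we have the Bode-type integral $\kappa(z)=\cI[\log(g/\omega^2)]$, which is strictly increasing in $z$.

If $z>0$, every stable proper real rational function $\theta$ gives a solution $\theta_1=\theta/G$, $\theta_2=(1-\theta)/\sigma$ of the identity in \eqref{cert}. Completing the square shows that we may then take
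\begin{equation}\label{rho1}
\rho_1=\sup_\omega\frac{|\theta-p|^2}{\sigma^2p},\qquad p=\frac gX.
\end{equation}
This formula is also valid for $R>0$.

\begin{lemma}
Let $R=0$ and $\sqrt\rho\,(\max(z,0)+\sigma)>1$. Then \eqref{cert} holds with some $\rho_1<\rho$. If $z>0$, it holds in the form \eqref{rho1}.
\end{lemma}
\begin{proof}
If $\delta>1$, take $\theta_1=0$ and $\theta_2=1/\sigma$, that is, $\theta=0$. Now let $\delta\leq1$. The hypothesis says that $z>0$ and $\nu<2(1-\delta)$. Put $\theta=1-\delta\tau$. The function $p=1-\delta/y$ is bounded away from zero. By \eqref{rho1} and compactness, it suffices to find $\tau$ with
\begin{equation}\label{tube}
|\tau-1/y|^2+\delta/y<1\quad\text{for all }\zeta\in\R\cup\{\infty\}.
\end{equation}

Suppose that $\nu\leq0$. Then $1/y(0)\leq1$, and $1/y(0)+\delta<2$ because $(\nu,\delta)=(0,1)$ is excluded. So \eqref{tube} holds at $\zeta=0$ for $\tau=1$. For a constant $\tau$ slightly below $1$, it holds at both $\zeta=0$ and $\zeta=\infty$. It then holds everywhere, by convexity in $1/y$.

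Suppose that $\nu>0$. Put $\eta=\nu/2$, so that $\delta<1-\eta$, and take
\[
\tau(s)=1+\eta\,\frac{\omega_0\sqrt\nu-s}{\omega_0\sqrt\nu+s}.
\]
Then $\tau(\infty)=1-\eta$, so \eqref{tube} holds at infinity. For finite $\zeta$, \eqref{tube} reads $D+2\re\tau-|\tau|^2y>\delta$. We have $D\geq-2\eta$ and
\[
\re\tau=\frac{4\eta+(1-\eta)D}{4\eta+D},\qquad|\tau|^2=\frac{4\eta(1+\eta^2)+(1-\eta)^2D}{4\eta+D}.
\]
It is therefore enough to show that
\begin{align*}
\Xi&:=(4\eta+D)\big(D+2\re\tau-|\tau|^2y-(1-\eta)\big)\\
&\phantom{:}=D^2+(1+3\eta)D+4\eta(1+\eta)-4\eta(1+\eta^2)y-(1-\eta)^2Dy
\end{align*}
is nonnegative. We use $y\leq1+D/2+D^2/8$. If $D\geq0$, then also $Dy\leq D+D^2$, so
\[
\frac\Xi{1-\eta}\geq4\eta^2+\eta(3+2\eta)D+\tfrac12\eta(3+\eta)D^2\geq0.
\]
If $-2\eta\leq D\leq0$, then $Dy\leq D+D^2/2$, so
\[
\frac\Xi{1-\eta}\geq4\eta^2+\eta(3+2\eta)D+\tfrac12(1+\eta)^2D^2=\tfrac12\big(2\eta+(1+\eta)D\big)^2+\eta(2\eta+D)\geq0.\qedhere
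\]
\end{proof}

\begin{lemma}
Let $R=0$, $\delta\leq1$ and $z_*=(1-\delta)/\sqrt\rho$. Then $\kappa(z_*)\leq\omega_0(\sqrt{2-\delta}-\sqrt2)<0$. Moreover, $\kappa(z_*)\to-\infty$ as $\rho\downarrow0$ with $\sigma$ fixed.
\end{lemma}
\begin{proof}
Put $\eta=1-\delta$. At $z_*$ we have $\nu=2\eta$, and
\[
\frac{\zeta^2+2}y=1-\frac1{y^2}+\frac{2(1+\eta)}y\leq1+(1+\eta)^2,
\]
with strict inequality for almost every $\zeta$. Hence
\[
y-\delta=\zeta^2-(1+\eta)+\frac1y\leq\frac{\zeta^4+(1-\eta)\zeta^2+\eta^2}{\zeta^2+2}=\bigg|\frac{s^2+\sqrt{1+\eta}\,s+\eta}{s+\sqrt2}\bigg|^2_{s=i\zeta}.
\]
For a real polynomial $\Pi=s^j+a_1s^{j-1}+\cdots$ with no zeros in $\re s>0$, Jensen's formula gives $\cI[\log(|\Pi|^2/\omega^{2j})]=a_1$. This proves the bound.

Define $I(\nu)=\frac1{2\pi}\int_\R\log(y/\zeta^2)d\zeta$. The same computation with $\delta=0$, using strictness, gives $I(2)<0$. As $\rho\downarrow0$, we have $\kappa(z_*)/\omega_0\to I(2)$ by dominated convergence, and $\omega_0\to\infty$.
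\end{proof}

These lemmas lead to the main theorem.

\begin{theorem}
Let {\rm(A1)} and {\rm(A2)} hold, and assume one of the following, where $\rho_0$ and $R_0$ are suitable positive constants:

{\rm(a)} $R=0$, and $k\geq0$ or $\rho\sigma^2>1$ or $\rho\leq\rho_0(k,\sigma)$;

{\rm(b)} $k\geq0$ and $0<R\leq R_0(A,c,\sigma,\rho)$.

\noindent Then there are consistent parameters for which the conclusions of Theorem 3.1 hold. In particular, $\bar v=U\dot W$ is long-run optimal among all strategies. The function $U$ is not rational, and no strategy $U_1\dot W$ with rational $U_1\in\cK$ is long-run optimal.
\end{theorem}
\begin{proof}
(a) Here $w=1$, so it suffices to find a root of \eqref{bode} to which Lemma 3.4 applies. If $\delta>1$, any root will do. Otherwise Lemma 3.5 gives $\kappa(z_*)<k$, so there is a root $z>z_*$.

(b) Let $z_0$ be the root for $R=0$. It is positive, because $z_0>\kappa(z_0)=k$. Fix $\epsilon_1\in(0,z_0)$, and consider the box
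\[
|z-z_0|\leq\epsilon_1,\qquad|m-1|\leq\mu^{-1/2},\qquad|n-1|\leq\mu^{-1/2}.
\]
The following estimates are uniform on the box and in $\omega$ as $R\downarrow0$, that is, as $\mu\to\infty$. Put $q=(1-h)^2/(\omega^2+A^2)$. Then $0<h<1$ and $q\leq(\omega^2+\mu^2)^{-1}$. Equation \eqref{quad} can be written as
\[
(\rho+q)(g-\omega^2)=\rho z^2-q\omega^2-(2mnh-n^2h^2)p,
\]
so $g-\omega^2=O(1)$. Consequently
\[
w-1=q(X-\omega^2-A^2)+2(mn-1)h-(n^2-1)h^2=O(\mu^{-1/2}).
\]
The map $g\mapsto\rho g+g/(g+\sigma^2)$ has slope at least $\rho$. So $g$ is within $O(\mu^{-1/2})$ of the root for $R=0$ and the same $z$, and $\kappa$ converges uniformly to the function $\kappa(z)$ for $R=0$.

Next, $F=\Out[\ell]$ with $\ell=\log(X/(\omega^2+A^2))=O((1+\omega^2)^{-1})$. Hence $F(\mu)=1+O(\mu^{-1})$ and $F'(\mu)=O(\mu^{-2})$, and both right sides of \eqref{mn} are $1+O(\mu^{-1})$. For small $R$, each component of the continuous map
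\[
(z,m,n)\mapsto\Big(\kappa-k,\ m-F(\mu)-\frac{F'(\mu)}{2R\mu},\ n-F(\mu)\Big)
\]
thus has opposite signs on the corresponding opposite faces of the box. By the Poincar\'e--Miranda theorem \cite{Kul97}, such a map has a zero.

Since $\epsilon_1$ is arbitrary, we can choose these zeros so that $z\to z_0$ as $R\downarrow0$. Then $w_\pm\to1$, and $p$ converges uniformly to its value for $R=0$. Keep the function $\theta$ from Lemma 3.4. The number \eqref{rho1} converges to a limit below $\rho$, so \eqref{slack} holds for small $R$.

Finally, if $U$ were rational, so would be $g=|G|^2$. The discriminant of \eqref{quad} would then be the square of a rational function. For $R=0$ the discriminant is
\[
\big(\rho(\omega^2+z^2+\sigma^2)-1\big)^2+4\rho\sigma^2,
\]
which has four simple complex zeros. In case (b) it converges to this polynomial locally uniformly in $\mathbb C$, so it has a simple zero for small $R$ by Hurwitz's theorem. Thus $U$ is not rational. By \eqref{main}, the strategy $U_1\dot W$ loses at least $\epsilon\|U_1-U\|_2^2>0$ per unit time.
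\end{proof}

\begin{Remark}\rm
For $R=0$ and $k\geq0$, the solution is given by \eqref{y} and \eqref{cand}, where $z$ is the unique root of one scalar equation. By \eqref{main}, every long-run optimal strategy $v$ satisfies $\|v-\bar v\|^2=o(T)$. Any exact minimizer on $[0,T]$ lies within a distance of $\bar v$ that is bounded in $T$.
\end{Remark}

\subsubsection{The Non-Minimum Phase Case}

Equation \eqref{xi} can be written as $d\xi=(-k\xi+v)dt+c\,dY+\sigma d\bar W$. If $k<0$, a follower who tracks $\xi$ by this equation sees his errors grow. The leader can erase them by rounding, in the spirit of \cite{MS99,PS13}.

\begin{theorem}
Let {\rm(A1)} and {\rm(A2)} hold, and let $\gamma=-k>0$.

{\rm(i)} Every affine strategy $v(t)=v_0(t)+\int_0^tv_*(t,r)dW(r)$, with deterministic $v_0$ and $v_*$, satisfies
\[
J_T(v)\geq\min\Big(\frac12,\frac{\rho\gamma^2}4\Big)\Big\lfloor\frac TL\Big\rfloor,\qquad L=\frac2\gamma\log\Big(2+\frac{2\gamma}\sigma\Big).
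\]

{\rm(ii)} There is $C=C(A,c,\rho)$ such that $\inf_vJ_T(v)\leq C(\sigma^{2/3}+\sqrt R)T$ whenever $\sigma\leq1$, $R\leq1$ and $T\geq1$.

\noindent In particular, for $R=0$, an affine long-run optimal strategy exists for all $\sigma,\rho>0$ if and only if $k\geq0$.
\end{theorem}
\begin{proof}
(i) Consider a time block of length $L$, and measure time from its start. In this part, $|\cdot|$ is the norm of $L^2(0,L)$. Let $\mathcal U$ be the Volterra operator with kernel $v_*$ on the block. If $\E\int_0^Lv^2dt\geq\gamma^2/4$, the block costs at least $\rho\gamma^2/4$. Otherwise the Hilbert--Schmidt norm of $\mathcal U$ is at most $\gamma/2$, and we show that the filtering error on the block is at least $1/2$.

Let $\phi\in H^1(0,L)$ with $\phi(0)=0$, and put $\bar\phi=-\sigma^{-1}(\phi'-\gamma\phi+\mathcal U\phi)$. Shifting $(\dot W,\dot{\bar W})$ by $(\phi,\bar\phi)$ shifts $\xi$ by $-\phi$ and leaves $Y$ unchanged up to the end of the block. All variables are Gaussian, so $\hat\xi$ is affine in $Y$. The kernel of the Wiener integral $\xi(t)-\hat\xi(t)$ therefore has inner product $-\phi(t)$ with $(\phi,\bar\phi)$. By the Cauchy--Schwarz inequality,
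\[
\E\int_0^L(\xi-\hat\xi)^2dt\geq\frac{|\phi|^2}{|\phi|^2+|\bar\phi|^2}.
\]

Let $\psi'=\gamma\psi-\mathcal U\psi$ with $\psi(0)=1$. Then $\psi_1=e^{-\gamma t/2}\psi$ solves $\psi_1'=\frac\gamma2\psi_1-\mathcal U_1\psi_1$. The kernel of $\mathcal U_1$ is $e^{-\gamma(t-r)/2}v_*(t,r)$, so its norm is at most $\gamma/2$. Multiplying by $\psi_1$ and integrating gives $\psi_1^2\geq1$. For $\phi=\psi-e^{-\gamma t}$ we obtain
\[
|\phi|\geq\gamma^{-1/2}(e^{\gamma L/2}-2)=2\sqrt\gamma/\sigma,\qquad\sigma|\bar\phi|=|(\mathcal U-2\gamma)e^{-\gamma t}|\leq2\sqrt\gamma.
\]
So $|\phi|\geq|\bar\phi|$. Summing over disjoint blocks in \eqref{JT} proves (i).

(ii) We may assume $A<0$. Indeed, replacing $(A,c)$ by $(-1,k-1)$ multiplies $\dot Y$ by $(s-A)/(s+1)$. This preserves both $\cF^Y_t$ and $\xi-\hat\xi$, and hence the cost when $R=0$.

Write $\xi=\check\xi+\sigma\bar\xi$, where $d\bar\xi=A\bar\xi\,dt+d\bar W$ and $\bar\xi(0)=0$. The leader knows $\check\xi$, and
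\[
d\check\xi=(\gamma\check\xi+v-c\sigma\bar\xi)dt+c\,dY.
\]
Fix $\Delta=\sigma^{1/3}$ and offsets $\vartheta_j\in[0,1]$. Put $q_0=0$. For $j\geq1$, let $q_j$ be the point of the lattice $\Delta(\mathbb Z+\vartheta_j)$ nearest to $\check\xi(j)$. On $(j,j+1]$, set
\[
v(t)=\frac{\gamma\,(q_j-\check\xi(j))}{1-e^{-\gamma}},\qquad\psi(t)=e^{\gamma(t-j)}q_j+c\int_j^te^{\gamma(t-r)}dY(r).
\]
Then $|v|\leq C\Delta$ and $\E(\xi-\psi)^2\leq C\Delta^2$. Moreover,
\[
\check\xi(j)=\psi(j)+\sigma Z_j,\qquad Z_j=-c\int_{j-1}^je^{\gamma(j-r)}\bar\xi(r)dr,\qquad\E Z_j^2\leq C.
\]

The follower does not know the $q_j$. We bound the resulting loss by the mixture argument of sequential prediction \cite{CL06}. On the $j$th lattice, let $\pi_j(q|y)$ be the probability proportional to $\exp(-\operatorname{dist}(y,\text{cell of }q)/\sigma)$. For a deterministic sequence $\mathbf q'$ of lattice points, define $\psi^{\mathbf q'}\in\mathcal Y$ by the formula for $\psi$. Let $M^{\mathbf q'}$ be the stochastic exponential of $\int(\psi^{\mathbf q'}-\hat\xi)d\Wt$. These are supermartingales, so backward induction on $j$ gives
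\[
\E\sum_{\mathbf q'}M^{\mathbf q'}(T)\prod_{1\leq j<T}\pi_j\big(q_j'\,\big|\,\psi^{\mathbf q'}(j)\big)\leq1.
\]
Keep only the term of the true sequence $\mathbf q$, which is adapted to $\cF^{W,\bar W}_t$. Since $d\Wt=dW+(\xi-\hat\xi)dt$, we have $2\E\log M^{\mathbf q}(T)=\|\xi-\hat\xi\|^2-\|\xi-\psi\|^2$. Jensen's inequality now yields
\begin{equation}\label{mix}
\|\xi-\hat\xi\|^2\leq\|\xi-\psi\|^2+2\sum_{1\leq j<T}\E\log\frac1{\pi_j(q_j|\psi(j))}.
\end{equation}
Let $\beta$ run over the cell boundaries of the $j$th lattice. Then
\[
\log\frac1{\pi_j(q_j|\psi(j))}\leq|Z_j|\,1\{\text{some $\beta$ lies between $\psi(j)$ and $\psi(j)+\sigma Z_j$}\}+\sum_\beta e^{-|\psi(j)-\beta|/\sigma}.
\]
Neither $\psi(j)$ nor $Z_j$ depends on $\vartheta_j$. The average of the right side over $\vartheta_j\in[0,1]$ is thus at most $(Z_j^2+2)\sigma/\Delta$. By \eqref{mix}, some deterministic offsets give
\[
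\|\xi-\hat\xi\|^2+\rho\|v\|^2\leq C(\Delta^2+\sigma/\Delta)T=2C\sigma^{2/3}T.
\]

It remains to bound $\|\cS\hat\xi\|$ when $R>0$. The process $M=\hat\xi-\int(A\hat\xi+\hat v)dt$ is an $\cF^Y_t$-martingale. Its increments over unit intervals are bounded in $L^2$, so $\E M(T)^2\leq CT$. Put $x_1=(s-A+R^{-1/2})^{-1}(\hat v+\dot M)$. The admissible control $v_1=-R^{-1/2}x_1$ gives $\hat\xi+\cG v_1=x_1$. Comparing it with the best response, we get
\[
\|\cS\hat\xi\|^2\leq2\|x_1\|^2\leq4R\|v\|^2+2\sqrt R\,\E M(T)^2\leq C\sqrt R\,T.
\]
This proves (ii). The last assertion follows from (i) and (ii) with $\sigma$ small, together with Theorem 3.2(a).
\end{proof}

\section{The Explicit Solution for Large Power}

Let $\mathcal P(\cE)$ be the infimum of $\limsup_TT^{-1}\|\xi-\hat\xi\|^2$ over all strategies with $\limsup_TT^{-1}\|v\|^2\leq\cE$. It does not depend on the follower's control. Let $\mathbf K(\lambda)$ and $\mathbf E(\lambda)$ be the complete elliptic integrals with parameter $\lambda$, and let $\lambda_0\approx0.8261$ be the root of $2\mathbf E=\mathbf K$.

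\begin{theorem}
For every $k\in\R$ and $\sigma>0$, we have $\mathcal P(\cE)\sim C_*\sigma^2\cE^{-1/3}$ as $\cE\to\infty$, where
\[
C_*=(c_*^4/3)^{1/3}\approx0.745,\qquad c_*=\frac{\mathbf K(\lambda_0)}{3\pi\,(\lambda_0(1-\lambda_0))^{3/4}}.
\]
\end{theorem}
\begin{proof}
Apply Theorem 3.2(a) with $\rho\downarrow0$, so that $\delta\to0$ and $k/\omega_0\to0$. Equation \eqref{bode} reads
\[
\frac1{2\pi}\int_\R\log\frac{y-\delta}{\zeta^2}d\zeta=\frac k{\omega_0}.
\]
The function $I$ from Lemma 3.5 is strictly decreasing, with $I(0)>0>I(2)$. So $\nu$ tends to its zero $\nu_0$. Integrate by parts and substitute $\zeta=(\nu^2+4)^{1/4}\tan(\varphi/2)$. With $\lambda=\frac12(1+\nu/\sqrt{\nu^2+4})$, this gives
\[
I(\nu)=\frac2\pi\int_0^\infty\Big(1-\frac{\zeta^2}{\sqrt{D^2+4}}\Big)d\zeta=\frac2\pi(\nu^2+4)^{1/4}\big(2\mathbf E(\lambda)-\mathbf K(\lambda)\big).
\]
Thus $\nu_0$ corresponds to $\lambda_0$, and $\nu_0^2+4=1/(\lambda_0(1-\lambda_0))$. Next, integrate the identity
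\[
\frac d{d\zeta}\frac\zeta y=\frac3y-\frac{\nu^2+4}{\sqrt{D^2+4}}-\nu\Big(1-\frac{\zeta^2}{\sqrt{D^2+4}}\Big)
\]
at $\nu=\nu_0$. The result is $\frac1\pi\int_0^\infty d\zeta/y=c_*$. Hence
\[
P(\rho)=-\frac{\omega_0}\pi\int_0^\infty\log(1-\delta/y)d\zeta\sim c_*\sigma^{3/2}\rho^{1/4}.
\]

Put $\cE(\rho)=\|U\|_2^2$ and $V(\rho)=P(\rho)+\rho\cE(\rho)$. Optimality gives $\mathcal P(\cE(\rho))=P(\rho)$, and also $V(\rho)=\min_{\rho'}(P(\rho')+\rho\cE(\rho'))$. So $V$ is concave, and $(V/\rho)'=-P/\rho^2$ almost everywhere. Integration gives $V\sim4P/3$, that is, $\cE(\rho)\sim\frac13c_*\sigma^{3/2}\rho^{-3/4}$. Eliminate $\rho$ and use the monotonicity of $\mathcal P$.
\end{proof}

\section{Application to Dynamic Advertising}

In the advertising model of \cite[Section 5]{ZS}, the state is a brand image, the leader is a manufacturer and the follower is a retailer. The revenue terms used there give negative state weights, which our theorems do not cover. We keep the dynamics and observations, and let both firms penalize deviations of the image from a planned path.

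The image decays, so $A<0$, and the model is minimum phase whenever $f_1c\geq0$. The coefficients in \cite{ZS} are $A=-0.5$, $f_1=0.6$, $c=0.2$ and $\bar c=B_2=0.4$. They give $k=0.62$ and $\sigma=0.24$. If promotion is cheap enough for the retailer, Theorem 3.2(b) shows that a linear filter of $W$ is a long-run optimal advertising policy.

With a deterministic policy, the retailer's long-run mean square error about the image is $(\sqrt{k^2+\sigma^2}-k)/f_1^2\approx0.125$. Now allow advertising to fluctuate with long-run mean square $\cE$. In the original units, Theorem 4.1 shows that the least error is asymptotic to $C_*\bar c^2(f_1^2B_2^2\cE)^{-1/3}\approx0.31\,\cE^{-1/3}$ as $\cE\to\infty$.

\section{Concluding remarks}

A leader who sees only the follower's observation noise can make his filtering error arbitrarily small. When his control is free, the sign of $k$ decides whether linear noise shaping is long-run optimal for all noise levels and weights.

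Three questions remain open. We have not identified exact minimizers on a finite horizon. The constant $R_0$ is not explicit, and we do not know whether Theorem 3.2(b) holds for every $R$. For $k<0$, we do not know whether the exponent $2/3$ in Theorem 3.3 is sharp.

\end{document}
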